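# Least Squares Temporal Difference Methods: Bounded Traces Under Prescribed Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limit of the off-policy LSTD(λ) algorithm depends on the behavior policy only through its long-run visit frequencies. Under a Markov behavior policy, the eligibility traces of the algorithm are often unbounded and of infinite variance. We ask how large the traces must be if only the state-action frequencies are prescribed. For every finite Markov decision process and every λ ∈ [0, 1], we show that they can be kept bounded without changing the algorithm or its limit. We find the least possible bound exactly: it is the effective horizon times a concentrability coefficient. For long horizons we also find the exact trade-off among several target policies, for every moment of order greater than one. Finally, we give a model-free rule that enforces any sufficiently large bound M and preserves the frequencies. It replaces a fraction of order $M^{-\kappa}$ of the actions, for an explicit κ > 1, and this order is optimal.

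**Keywords:** Markov decision processes, temporal difference methods, importance sampling, eligibility traces, behavior policy design

## 1 Introduction

Off-policy temporal difference (TD) methods evaluate a target policy of a Markov decision process (MDP) from a trajectory of an exploratory behavior policy. Yu [Yu10] proved that the off-policy least squares method LSTD(λ) of [BY09] converges almost surely for every λ, when the behavior policy is Markov and the stepsizes are of order $1/t$.

Two observations in [Yu10] are our starting point. The first is that the behavior policy enters the limiting projected Bellman equation only through its steady-state distribution. The second (Prop. 3.1 there) is that a single "amplifying" cycle of states typically makes the eligibility traces unbounded. The example in that paper also has unbounded variance, and its simulations suggest that almost sure convergence fails for slowly decreasing stepsizes.

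Given state-action frequencies determine a Markov policy, but many policies with memory produce the same frequencies. We therefore ask: *are large traces forced by the amount of exploration, or only by exploring without memory? How small can the traces be if every state-action pair must be visited exactly as often as before?*

To our knowledge this question has not been studied. Earlier remedies for large traces are of three kinds.

- *Cutting the traces.* Retrace [MSHB16] truncates the importance ratios, and Yu, Mahmood and Sutton [YMS18] lower λ when the trace is large. The traces become bounded, but the Bellman equation being solved changes.
- *Changing the estimator.* Products of ratios can be replaced by estimated ratios of state distributions [LLTZ18]. The exponential variance lower bounds that support this approach [LBB20] concern Markov behavior policies.
- *Changing the sampling distribution.* Behavior policies have been designed to reduce variance for one target [HTSN17] or several [LCZ25], with no constraint on the frequencies. Geometric sampling [Ber15] simulates the target over segments of geometric length, and requires restarts from chosen states.

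We keep the algorithm, the equation and the frequencies fixed, and we use one trajectory without restarts. Our main results are the following.

1. The least bound on the traces equals the largest conditional mean of the trace, given the current state and action, under the Markov policy (Theorem 3.1). This is the effective horizon times the maximal ratio of occupation measures, usually called a concentrability coefficient. Thus, in the supremum norm, products of ratios can match exact distribution ratios.
2. For long horizons the same construction is optimal for every moment of order greater than one. With several targets, the achievable moments are described by an explicit polytope (Theorem 3.2).
3. A model-free rule enforces any large bound $M$ with the prescribed frequencies. It changes a fraction $\Theta(M^{-\kappa})$ of the actions, and no policy with that bound changes fewer in order of magnitude (Theorem 3.3).

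It follows that LSTD(λ) converges at rate $t^{-1/2}$, and almost surely for all the usual stepsizes, for every λ and any amount of exploration.

Several of our tools are known. The policy in Theorem 3.1 is a sequential form of mixture importance sampling [Hes95, VG95]. Its weights follow the Fixed Share update [HW98], a relative of Shiryaev's change-point recursion [Shi63]. The scalar trace that we bound is the follow-on trace of [SMW16]. Feedback from the trace appears in [YMS18], where it acts on λ, and feedback from action counts appears in [ZZS+22]. The exponent κ comes from the theory of random linear recursions [Kes73, Roi07]. Our contribution is to make bounded traces compatible with exactly prescribed frequencies, and to prove the matching lower bounds.

Section 2 fixes notation, and Section 3 proves the three theorems. Section 4 gives consequences for the algorithms and some extensions. Section 5 discusses limitations, and the appendix treats the example of [Yu10].

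## 2 Notation and Background

Let $\mathcal S$ be a finite state space, $\mathcal X$ the finite set of state-action pairs $x=(s,u)$, and $p(s'\mid x)$ the transition probabilities. A stationary randomized policy $\mu$ induces a transition matrix $Q_\mu$ on $\mathcal S$. We write $E^\mu_s$ for expectation under $\mu$ from state $s$. Distributions are row vectors, and inequalities between vectors are componentwise.

The desired exploration is specified by a stationary policy $\mu^o$, with $P=Q_{\mu^o}$. The following assumption is in force throughout.

**Assumption 2.1.** *$P$ is irreducible, and $\mu^o(u\mid s)>0$ for all $(s,u)\in\mathcal X$.*

Once the actions that $\mu^o$ never uses are discarded, this is the assumption of [Yu10]. Let $\xi$ be the invariant distribution of $P$, and let $f^o(s,u)=\xi(s)\mu^o(u\mid s)$.

The trajectory is $x_t=(s_t,u_t)$, $t\ge0$, with $s_0$ arbitrary. Let $\mathcal F_t$ be generated by $(x_0,\dots,x_{t-1},s_t)$, and let $e_t$ be the indicator row vector of $s_t$. A *behavior policy* specifies the probabilities $\sigma_t(u)=\mathbf P(u_t=u\mid\mathcal F_t)$. It *covers* a target $\mu$ if $\sigma_t(u)>0$ whenever $\mu(u\mid s_t)>0$. It is *admissible* if it covers the targets under consideration and

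$$\frac1n\sum_{t<n}\mathbf 1\{x_t=x\}\to f^o(x)\quad\text{a.s.},\qquad x\in\mathcal X. \tag{1}$$

Let $\alpha<1$ be the discount factor, and put

$$\beta=\lambda\alpha,\qquad H=\frac1{1-\beta},\qquad R_\mu=(I-\beta Q_\mu)^{-1},\qquad \rho_t=\frac{\mu(u_t\mid s_t)}{\sigma_t(u_t)}.$$

With feature vectors $\phi(s)$ and $Z_0=\phi(s_0)$, the LSTD(λ) iterates have the form

$$Z_{t+1}=\beta\rho_tZ_t+\phi(s_{t+1}),\qquad G_t=(1-\gamma_t)G_{t-1}+\gamma_tZ_t\psi_t', \tag{2}$$

where $\psi_t=\rho_t\,g_1(x_t,s_{t+1})+g_2(s_t)$. Taking $g_1$ to be the transition cost and $g_2=0$ gives the vector $b_t$. Taking $g_1=\alpha\phi(s_{t+1})$ and $g_2=-\phi$ gives the matrix $C_t$. The algorithm solves $C_tr+b_t=0$. The intended limit of $G_t$ is

$$G^*=\Phi'\,\Xi\,R_\mu\Psi .$$

Here $\Xi=\operatorname{diag}(\xi)$, and the $s$th rows of $\Phi$ and $\Psi$ are $\phi(s)'$ and $(E_s^\mu[g_1(x_0,s_1)]+g_2(s))'$. The two instances of $G^*$ are the coefficients of the projected Bellman equation $\bar Cr+\bar b=0$.

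**Assumption 2.2.** *The stepsizes $\gamma_t\in(0,1]$ are deterministic and eventually nonincreasing, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$.*

The size of the iterates is governed by the trace of the constant feature:

$$Y_0=1,\qquad Y_{t+1}=1+\beta W_t,\qquad W_t=\rho_tY_t=\sum_{j=0}^t\beta^j\rho_{t-j}\cdots\rho_t. \tag{3}$$

Indeed, $\|Z_t\|\le Y_t\max_s\|\phi(s)\|$, with equality for constant $\phi$. A bound on $\{W_t\}$ therefore bounds $Z_t$, $\rho_tZ_t$ and $Z_t\psi_t'$. Below, "bounded" means bounded by a deterministic constant.

Finally, define the discounted occupation measure of $\mu$ started from $\xi$,

$$m_\mu(s,u)=(\xi R_\mu)(s)\,\mu(u\mid s).$$

Its total mass is $H$. For a list of policies $\mu_k$ we write $Q_k,R_k,m_k,\rho^k_t,Y^k_t,W^k_t$.

## 3 Main Results

### 3.1 Some Properties of Iterates

A general behavior policy does not give a Markov chain, so we work with martingale decompositions. For random scalars, vectors or matrices, write $V_t\simeq\tilde V_t$ if

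$$V_t-\tilde V_t=D_{t+1}+B_t-B_{t+1},$$

where $\{D_t\}$ is a bounded martingale difference sequence for $\{\mathcal F_t\}$ and $\{B_t\}$ is bounded. We use two variants.

- For scalars, $V_t\preceq\tilde V_t$ means that the same holds with "$\le$" in place of "$=$".
- $V_t\approx\tilde V_t$ means that equality holds, but $B_t$ need only satisfy $\sup_tE\,e^{\eta\|B_t\|}<\infty$ for some $\eta>0$.

All three relations are transitive and additive, and $\simeq$ and $\approx$ are preserved by constant linear maps. By the martingale strong law and the Borel–Cantelli lemma, $V_t\approx\tilde V_t$ implies $\frac1n\sum_{t<n}(V_t-\tilde V_t)\to0$ a.s. Under $\preceq$, the upper limit of these averages is at most $0$.

We use two elementary facts repeatedly. If $\{V_t\}$ is bounded and adapted, then

$$V_t\simeq V_{t+1}\simeq E[V_{t+1}\mid\mathcal F_t]. \tag{4}$$

If $T$ is an irreducible stochastic matrix with invariant distribution $\bar\xi$, then

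$$e_t-\bar\xi=e_t(I-T)(I-T+\mathbf 1\bar\xi)^{-1}. \tag{5}$$

**Lemma 3.1.** *Suppose the behavior policy covers $\mu$.*

*(i) For $0\le j\le t$ and any function $\Gamma$,*

$$E[\rho_{t-j}\cdots\rho_t\,\Gamma(x_{t-j},\dots,x_t)\mid\mathcal F_{t-j}]=E^\mu_{s_{t-j}}[\Gamma(x_0,\dots,x_j)].$$

*In particular, $EW_t\le H$.*

*(ii) If $\{W_t\}$ is bounded, then $Z_t\psi_t'\simeq\phi(s_t)v(s_t)'$, where $v(s)'$ is the $s$th row of $R_\mu\Psi$.*

*Proof.* For (i), write the expectation as a sum over paths. The behavior probabilities cancel, and by coverage no path that is possible under $\mu$ is missing.

For (ii), put

$$D_{t+1}=Z_t\big(\psi_t+\beta\rho_tv(s_{t+1})-v(s_t)\big)',\qquad B_t=(Z_t-\phi(s_t))\,v(s_t)'.$$

Both sequences are bounded. The identity $R_\mu\Psi=\Psi+\beta Q_\mu R_\mu\Psi$ gives $E[D_{t+1}\mid\mathcal F_t]=0$. Since $B_{t+1}=\beta\rho_tZ_tv(s_{t+1})'$, we have $Z_t\psi_t'-\phi(s_t)v(s_t)'=D_{t+1}+B_t-B_{t+1}$. □

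By (ii), every admissible policy with bounded traces makes the averages of $Z_t\psi_t'$ converge to the same $G^*$.

**Remark 3.1.** The Markov policy $\mu^o$ is admissible, but its traces are large when $\beta$ is near $1$ (cf. [Yu10, LBB20]). By (i) and Jensen's inequality,

$$EW_t^2\ge\beta^{2t}E^\mu_{s_0}[\rho_0\cdots\rho_t]\ge\beta^{2t}\exp\Big(E^\mu_{s_0}\sum_{j\le t}\log\rho_j\Big).$$

If $Q_\mu$ is irreducible and $\mu\ne\mu^o$, the exponent grows linearly, at a positive relative entropy rate. So $EW_t^2\to\infty$ for all $\beta$ close to $1$. □

### 3.2 The Least Bound on the Traces

Take stationary policies $\mu_0,\dots,\mu_K$ and weights $w_k>0$ with $\sum_kw_k=1-\beta$. Define a behavior policy by

$$\sigma_t=\sum_k\theta^k_t\,\mu_k(\cdot\mid s_t),\qquad \theta_0^k=Hw_k,\qquad \theta^k_{t+1}=w_k+\beta\rho^k_t\theta^k_t. \tag{6}$$

Apart from its initial value, $\theta_t^k$ is $w_kY_t^k$. So a policy gains control of the actions as its trace grows.

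**Lemma 3.2.** *(i) Eq. (6) defines a behavior policy that covers every $\mu_k$, and $\sum_kw_kW_t^k\le1$ for all $t$.*

*(ii) Suppose that each $(s,u)\in\mathcal X$ has $\mu_k(u\mid s)>0$ for some $k$. Then $T=\sum_kw_kR_kQ_k$ is an irreducible stochastic matrix. With $\bar\xi$ its invariant distribution,*

$$e_t\simeq\bar\xi,\qquad \mathbf 1\{x_t=(s,u)\}\simeq\sum_kw_k(\bar\xi R_k)(s)\,\mu_k(u\mid s).$$

*Proof.* By the definition of $\sigma_t$, we have $\sum_k\rho_t^k\theta_t^k=1$. Induction gives $\sum_k\theta^k_t=1$ and $\theta_t^k\ge w_kY_t^k>0$. Hence $\sum_kw_kW_t^k\le\sum_k\rho^k_t\theta^k_t=1$, which proves (i).

The row sums of $T$ equal $H\sum_kw_k=1$. Also, $T\ge\sum_kw_kQ_k$ is positive wherever $P$ is, so $T$ is irreducible. By (4),

$$\theta_t^ke_t\simeq\theta^k_{t+1}e_{t+1}=w_ke_{t+1}+\beta\rho_t^k\theta_t^ke_{t+1}\simeq w_ke_t+\beta\theta_t^ke_tQ_k.$$

Thus $\theta_t^ke_t\simeq w_ke_tR_k$, and

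$$e_t\simeq E[e_{t+1}\mid\mathcal F_t]=\sum_k\theta_t^ke_tQ_k\simeq e_tT.$$

Eq. (5) now gives $e_t\simeq\bar\xi$. The last claim follows from $\mathbf 1\{x_t=(s,u)\}\simeq\sum_k\theta^k_te_t(s)\mu_k(u\mid s)$. □

We use the extra policy $\mu_0$ to supply the visits that the targets do not make.

**Theorem 3.1.** *Let $\mu_1,\dots,\mu_K$ be any stationary targets, and let $w_1,\dots,w_K>0$. An admissible behavior policy with*

$$\sum_{k=1}^Kw_kW_t^k\le1\quad\text{a.s. for all }t \tag{7}$$

*exists if and only if*

$$\sum_{k=1}^Kw_km_k\le f^o. \tag{8}$$

*In that case there is one of the form (6), and it satisfies $e_t\simeq\xi$. In particular, for a single target $\mu$, the least bound on $\{W_t\}$ among admissible policies is attained and equals*

$$M^*=\max_{x\in\mathcal X}\frac{m_\mu(x)}{f^o(x)}.$$

*Proof.* Suppose an admissible policy satisfies (7), and fix $x=(s,u)$. Apply Lemma 3.1(ii) with $\phi\equiv1$, $g_1=\mathbf 1\{x_t=x\}$ and $g_2=0$. This gives

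$$W_t^k\,\mathbf 1\{x_t=x\}\simeq R_k(s_t,s)\,\mu_k(u\mid s).$$

By (1), the averages of the right side converge to $m_k(x)$. Multiplying (7) by $\mathbf 1\{x_t=x\}$ and averaging over $t$ yields (8).

Conversely, assume (8), and put

$$\tilde f=f^o-\sum_{k=1}^Kw_km_k\ge0,\qquad w_0=1-\beta-\sum_{k=1}^Kw_k.$$

The total mass of $\tilde f$ is $Hw_0$, so $w_0\ge0$. If $w_0=0$, then $\tilde f=0$, and we omit the index $0$ below.

Suppose $w_0>0$. We show that $\tilde f$ is itself an occupation measure, by the standard flow argument [Put94, Sec. 6.9]. Consider the equations

$$\sum_uf(s,u)-\beta\sum_xf(x)\,p(s\mid x)=c\,\xi(s),\qquad s\in\mathcal S.$$

They hold for $f^o$ with $c=1-\beta$, and for each $m_k$ with $c=1$. Hence they hold for $\tilde f$ with $c=w_0$. The state marginal $\tilde\xi$ of $\tilde f$ therefore satisfies $\tilde\xi\ge w_0\xi>0$, and we can define

$$\mu_0(u\mid s)=\tilde f(s,u)/\tilde\xi(s).$$

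The equations now read $\tilde\xi(I-\beta Q_0)=w_0\xi$, so $\tilde f=w_0m_0$.

In either case we have

$$f^o=\sum_{k\ge0}w_km_k. \tag{9}$$

Use these policies and weights in (6). Since $f^o>0$, Eq. (9) implies the hypothesis of Lemma 3.2(ii). It also gives

$$\xi T=\sum_x\sum_kw_km_k(x)\,p(\cdot\mid x)=\sum_xf^o(x)\,p(\cdot\mid x)=\xi.$$

So $\bar\xi=\xi$. Lemma 3.2 and (9) then give (7), $e_t\simeq\xi$ and (1). The last assertion is the case $K=1$, $w_1=1/M$. □

**Remark 3.2.** By [Yu10, Theorem 3.3], $m_\mu(x)/f^o(x)$ is the long-run mean of $W_t$ over the visits to $x$ under $\mu^o$. Theorem 3.1 says that the largest of these means can be turned into a sure bound. The optimal policy stores one real number, since $\theta_t^0=1-\theta_t^1$. □

**Remark 3.3.** The projected equation involves only $\xi$. If only the state frequencies are prescribed, the infimum of the feasible bounds is $\min_f\max_xm_\mu(x)/f(x)$, with $0/0=0$. Here $f$ ranges over the stationary state-action distributions with state marginal $\xi$. For the lower bound, use a limit point of the empirical frequencies in the first half of the proof. For the upper bound, apply the theorem with $(1-\epsilon)f+\epsilon f^o$ in place of $f^o$. □

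### 3.3 Optimal Moments for Long Horizons

One might hope to obtain a smaller variance by allowing occasional large traces. With several targets, one might also hope to gain by bounding each trace separately instead of their weighted sum. To first order in $H$, neither is possible.

For $q\in(1,\infty]$, let $\|W\|_q=\sup_t\|W_t\|_{L^q}$, and let $\bar q\in[1,\infty)$ be the conjugate exponent.

**Theorem 3.2.** *Suppose each of $\mu_1,\dots,\mu_K$ has a single recurrent class, and their stationary state-action distributions $f_1,\dots,f_K$ are distinct. Let $q\in(1,\infty]$ and $\tau_1,\dots,\tau_K>0$. There exist admissible behavior policies, one for each $\beta$, such that*

$$\limsup_{\beta\uparrow1}\frac{\|W^k\|_q}{H}\le\tau_k^{-1/\bar q},\qquad k=1,\dots,K,$$

*if and only if $\sum_k\tau_kf_k\le f^o$. In particular, for one target,*

$$\inf_{\text{admissible}}\ \sup_tEW_t^2\ \sim\ H^2\max_x\frac{f_1(x)}{f^o(x)}\qquad\text{as }\beta\uparrow1. \tag{10}$$

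*Proof.* Suppose $\sum_k\tau_kf_k\le f^o$. We have $m_k/H\to f_k$ as $\beta\uparrow1$, and $f^o>0$. So (8) holds for some weights $w_k=(1-o(1))\tau_k/H$. The policy of Theorem 3.1 has $W_t^k\le1/w_k$ and $EW_t^k\le H$. Hence $\|W^k\|_q\le w_k^{-1/\bar q}H^{1/q}$, as required.

For the converse, take $\epsilon\in(0,1)$ smaller than $\frac12\|f_k-f_{k'}\|_\infty$ for all $k\ne k'$. By the ergodic theorem for finite chains, there is an $\ell$ with the following property. Under each $\mu_k$ and from each initial state, the empirical distribution of $x_0,\dots,x_{\ell-1}$ is within $\epsilon$ of $f_k$ with probability at least $1-\epsilon$. This $\ell$ does not depend on $\beta$.

Consider any $\beta$ and any admissible policy. Let $\hat f_t$ be the empirical distribution of $x_{t-\ell+1},\dots,x_t$, and let $\mathcal E^k_t=\{\|\hat f_t-f_k\|_\infty\le\epsilon\}$. By (3), Lemma 3.1(i) and Hölder's inequality,

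$$(1-\epsilon)\sum_{j=\ell-1}^t\beta^j\le E\big[W^k_t\,\mathbf 1_{\mathcal E_t^k}\big]\le\|W^k\|_q\,\mathbf P(\mathcal E_t^k)^{1/\bar q}.$$

For fixed $t$ the events $\mathcal E^k_t$ are disjoint, so $\sum_k\mathbf 1_{\mathcal E^k_t}f_k\le\hat f_t+\epsilon$. Take expectations and average over $t$. By (1), the averages of $E\hat f_t$ tend to $f^o$. We obtain

$$\sum_k\left(\frac{(1-\epsilon)\beta^{\ell-1}H}{\|W^k\|_q}\right)^{\bar q}f_k\le f^o+\epsilon. \tag{11}$$

Letting $\beta\uparrow1$ and then $\epsilon\downarrow0$ proves necessity. Inequality (11) holds for every $\beta$ and every admissible policy, so it also gives the lower bound in (10). □

The distribution ratio $f_1/f^o$ has second moment $\sum_xf_1(x)^2/f^o(x)$ under $f^o$. This is in general strictly smaller than the maximum in (10). So products of ratios can match distribution ratios in the supremum norm, but in general not in mean square.

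### 3.4 A Model-Free Rule and the Least Departure from $\mu^o$

The policy $\mu_0$ above depends on the model. We now give a rule for a single target that uses only $\mu$, $\mu^o$, the scalar trace and one counter per state.

Let $\rho^o(s,u)=\mu(u\mid s)/\mu^o(u\mid s)$ and $\bar\rho=\max_x\rho^o(x)$. For $M\ge\max\{H,e^{2\bar\rho}\}$, put $L=M/(2\bar\rho)$ and $J=\lceil\log M\rceil$. Starting from the row vector $\Delta_0=0$, define

$$\sigma_t=(1-a_t)\,\mu^o(\cdot\mid s_t)+a_t\,\mu(\cdot\mid s_t),\qquad \Delta_{t+1}=\Delta_t+Ja_te_t, \tag{12}$$

where

$$a_t=\begin{cases}1&\text{if }Y_t>L,\\ -1/J&\text{if }Y_t\le L\text{ and }\Delta_t(s_t)>0,\\ 0&\text{otherwise.}\end{cases}$$

When the trace is high, the rule follows the target and records a debt at the current state. It repays the debt in $J$ small installments, by leaning away from the target at later visits to that state.

We measure the departure of a behavior policy from $\mu^o$ by

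$$\delta_t=\tfrac12\|\sigma_t-\mu^o(\cdot\mid s_t)\|_1.$$

This is the least probability with which an action proposed by $\mu^o$ must be replaced in order to obtain $\sigma_t$.

A *cycle* is a sequence of pairs $x_1,\dots,x_\ell$ with $p(s_{j+1}\mid x_j)>0$ for each $j$, where $s_{\ell+1}=s_1$. As in [Yu10], it is *amplifying* if $\prod_j\beta\rho^o(x_j)>1$. For $q\ge1$, let $\Lambda(q)$ be the spectral radius of the matrix

$$P_q(s,s')=\sum_u\mu^o(u\mid s)\,\big(\beta\rho^o(s,u)\big)^q\,p(s'\mid s,u).$$

Each entry is a log-convex function of $q$ or is identically zero, so $\Lambda$ is log-convex by Kingman's theorem [Kin61]. We have $\Lambda(1)=\beta$, and an amplifying cycle forces $\Lambda(q)\to\infty$. If such a cycle exists, there is therefore a unique $\kappa>1$ with $\Lambda(\kappa)=1$, and

$$\Lambda(q)\le\beta^{(\kappa-q)/(\kappa-1)},\qquad 1\le q\le\kappa. \tag{13}$$

**Theorem 3.3.** *(i) The rule (12) covers $\mu$ and satisfies $W_t\le M$ for all $t$. For all sufficiently large $M$, it is admissible and $e_t\approx\xi$.*

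*(ii) Suppose also that $Q_\mu$ is irreducible and that an amplifying cycle exists. Then there are constants $\underline c,\overline c>0$ such that the following hold for all sufficiently large $M$. The rule (12) satisfies*

$$\limsup_{n\to\infty}\frac1n\sum_{t<n}\delta_t\le\overline c\,M^{-\kappa}\quad\text{a.s.}$$

*Every behavior policy that covers $\mu$ and has $W_t\le M$ for all $t$, admissible or not, satisfies*

$$\liminf_{n\to\infty}\frac1n\sum_{t<n}\delta_t\ge\underline c\,M^{-\kappa}\quad\text{a.s.}$$

*Proof.* The constants $c_0,c_1,\dots$ below do not depend on $M$. Let $O_t=\mathbf 1\{Y_t>L\}$.

*The bound on $W_t$.* Since $J\ge2\bar\rho$, on $\{O_t=0\}$ we have

$$\sigma_t\ge(1-\bar\rho/J)\,\mu^o(\cdot\mid s_t)\ge e^{-2\bar\rho/J}\mu^o(\cdot\mid s_t),\qquad \rho_t\le2\bar\rho. \tag{14}$$

So $\sigma_t$ is a probability vector that covers $\mu$, and $W_t\le2\bar\rho L=M$. On $\{O_t=1\}$ we have $\rho_t=1$, and by induction $W_t=Y_t\le1+\beta M\le M$.

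*The frequencies.* By (4), $Y_t\simeq1+\beta Y_t$. Hence $Y_t\simeq H$ and $O_t\preceq H/L$. Similarly, $e_t(I-P)\simeq a_te_t(Q_\mu-P)$, so (5) gives

$$e_t-\xi\simeq a_te_t(Q_\mu-P)(I-P+\mathbf 1\xi)^{-1}. \tag{15}$$

Fix a state $s$. Its counter is a nonnegative integer, and

$$\Delta_{t+1}(s)=(\Delta_t(s)+y_t)^+,\qquad y_t=e_t(s)\big((J+1)O_t-1\big).$$

Using (15) and $|a_t|\le O_t+1/J$, we get

$$y_t\le(J+1)O_t-e_t(s)\preceq-\xi(s)+\frac{c_0}J+\frac{(J+1+c_0)H}{L}.$$

For large $M$ the right side is at most $-\epsilon$, where $\epsilon=\frac12\min_s\xi(s)$. Thus $y_t\le-\epsilon+D_{t+1}+B_t-B_{t+1}$, where $|D_t|,|B_t|\le b$ for some $b$ depending on $M$.

Since $\Delta_t(s)=\max_{0\le\ell\le t}\sum_{j=t-\ell}^{t-1}y_j$, Azuma's inequality gives, for $z\ge0$,

$$\mathbf P(\Delta_t(s)>2b+z)\le\sum_{\ell\ge1}\exp\Big(-\frac{(z+\epsilon\ell)^2}{2\ell b^2}\Big)\le e^{-\epsilon z/b^2}\sum_{\ell\ge1}e^{-\epsilon^2\ell/(2b^2)}.$$

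So the counters have exponential tails, uniformly in $t$. Therefore $a_te_t=(\Delta_{t+1}-\Delta_t)/J\approx0$, and (15) gives $e_t\approx\xi$. Finally,

$$\mathbf 1\{x_t=(s,u)\}\simeq e_t(s)\mu^o(u\mid s)+a_te_t(s)\big(\mu(u\mid s)-\mu^o(u\mid s)\big)\approx f^o(s,u).$$

This proves (i).

*The lower bound in (ii).* The matrix $P_q$ has the same positive entries as $Q_\mu$, so it is irreducible. Let $h_q$ be its positive right eigenvector, normalized so that its least entry is $1$. By continuity, $h_q$ is bounded uniformly over $q\in[1,\kappa]$.

Consider any covering policy with $W_t\le M$, and put $V_t=h_\kappa(s_t)Y_t^\kappa$. Let $c_1=1/\min_{s,u}\mu^o(u\mid s)$, so that $\sigma_t\le(1+c_1\delta_t)\mu^o(\cdot\mid s_t)$. Since $(1+z)^\kappa\ge1+z^\kappa$ for $z\ge0$,

$$\begin{aligned}E[V_{t+1}\mid\mathcal F_t]&\ge1+Y_t^\kappa\sum_{u:\,\mu(u\mid s_t)>0}\sigma_t(u)^{1-\kappa}\big(\beta\mu(u\mid s_t)\big)^\kappa\sum_{s'}p(s'\mid s_t,u)h_\kappa(s')\\ &\ge1+(1+c_1\delta_t)^{1-\kappa}V_t\\ &\ge1+V_t-(\kappa-1)c_1\delta_tV_t .\end{aligned}$$

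We have $V_t\le\|h_\kappa\|_\infty(1+M)^\kappa$. So (4) gives $1\preceq c_2M^\kappa\delta_t$, and averaging proves the lower bound.

*The upper bound in (ii).* Return to the rule (12). For $q\in[1,\kappa]$, combine (14) with the inequality $(1+z)^q\le z^q+q(1+z)^{q-1}$. On $\{O_t=0\}$ this gives

$$E[h_q(s_{t+1})Y_{t+1}^q\mid\mathcal F_t]\le e^{2\bar\rho\kappa/J}\Lambda(q)\,h_q(s_t)Y_t^q+c_3Y_t^{\kappa-1}. \tag{16}$$

We apply (16) with two exponents. The first is

$$q=\kappa-\frac{c_4}{J},\qquad c_4=\frac{2\bar\rho\kappa(\kappa-1)}{\log(1/\beta)}.$$

For large $M$ we have $q\ge(1+\kappa)/2$, and (13) gives $e^{2\bar\rho\kappa/J}\Lambda(q)\le1$. The second is a fixed $q_0$ with $\max\{1,\kappa-1\}<q_0<\kappa$. For large $M$, its factor in (16) is at most $(1+\Lambda(q_0))/2<1$. Put

$$U_t=h_q(s_t)Y_t^q+h_{q_0}(s_t)Y_t^{q_0}.$$

Since $q_0>\kappa-1$, the negative drift of the second term absorbs both error terms up to a constant. Hence $E[U_{t+1}\mid\mathcal F_t]\le U_t+c_5$ on $\{O_t=0\}$.

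Now let $\tilde V_t=\min\{U_t,\,L^{q-1}Y_t\}$. There are two cases.

- If $U_t<L^{q-1}Y_t$, then $Y_t<L$, because $U_t\ge Y_t^q$. So $O_t=0$, and the conditional drift of $\tilde V_t$ is at most $c_5$.
- If $U_t\ge L^{q-1}Y_t$, the conditional drift is at most $L^{q-1}(1-Y_t/H)$. For large $M$ this case forces $Y_t\ge2H$, because $L^{q-1}\to\infty$ while $U_t/Y_t$ is bounded independently of $M$ on $\{Y_t\le2H\}$. So the drift is at most $-L^{q-1}Y_t/(2H)$.

In both cases,

$$E[\tilde V_{t+1}\mid\mathcal F_t]-\tilde V_t\le c_5-\frac{L^q}{2H}\,O_t.$$

By (4) and $\log L\le J$, it follows that

$$O_t\preceq2Hc_5L^{-q}\le2Hc_5e^{c_4}L^{-\kappa}.$$

The counters are nonnegative, so $\sum_{t<n}a_t\ge0$. Therefore $\sum_{t<n}\delta_t\le\sum_{t<n}|a_t|\le2\sum_{t<n}O_t$, and the upper bound follows. □

## 4 Applications and Extensions

### 4.1 Convergence of LSTD(λ) and TD(λ)

Let $\hat b_t$ and $\hat C_t$ be the two instances of $Z_t\psi_t'$. The unconstrained off-policy TD(λ) algorithm is

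$$r_{t+1}=r_t+\gamma_t(\hat C_tr_t+\hat b_t).$$

Since $W_t$ is nondecreasing in $\beta$, a behavior policy designed for $\beta=\alpha$ bounds the traces for every $\lambda\in[0,1]$. The next result then holds for each such $\lambda$.

**Proposition 4.1.** *Suppose the behavior policy covers $\mu$, the sequence $\{W_t\}$ is bounded, and $e_t\approx\xi$, as in Theorems 3.1 and 3.3(i).*

*(i) Under Assumption 2.2, $G_t\to G^*$ a.s.*

*(ii) If $\gamma_t=1/(t+1)$, there is a constant $c$ such that, for all $t,z\ge1$,*

$$\mathbf P\Big(\|G_t-G^*\|>c\big(\sqrt{z/t}+z/t\big)\Big)\le c\,e^{-z}.$$

*(iii) Under Assumption 2.2, if all eigenvalues of $\bar C$ have negative real parts, then $r_t\to r^*=-\bar C^{-1}\bar b$ a.s.*

*Proof.* The matrix $\phi(s_t)v(s_t)'$ is a linear function of $e_t$, whose value at $\xi$ is $G^*$. Lemma 3.1(ii) therefore gives $Z_t\psi_t'\approx G^*$. Part (ii) follows from Azuma's inequality for the martingale terms and the exponential moment bound for $B_0$ and $B_{t+1}$.

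Under Assumption 2.2, the series $\sum_t\gamma_t(Z_t\psi_t'-G^*)$ converges a.s. Its martingale part is bounded in $L^2$. The remaining part converges by summation by parts, since

$$\sum_t|\gamma_t-\gamma_{t-1}|\,E\|B_t\|<\infty,\qquad \sum_t\gamma_t^2E\|B_{t+1}\|^2<\infty.$$

Let $\zeta_t$ be the sum of the terms of this series with index greater than $t$, so that $\zeta_t\to0$. Then $\tilde G_t=G_t-G^*+\zeta_t$ satisfies $\tilde G_t=(1-\gamma_t)\tilde G_{t-1}+\gamma_t\zeta_{t-1}$. As $\sum_t\gamma_t=\infty$, this proves (i).

For (iii), write

$$r_{t+1}-r^*=(I+\gamma_t\hat C_t)(r_t-r^*)+\gamma_t(\hat C_tr^*+\hat b_t).$$

By the above, $\sum_t\gamma_t(\hat C_t-\bar C)$ and $\sum_t\gamma_t(\hat C_tr^*+\hat b_t)$ converge a.s. Choose a norm in which $\|I+\epsilon\bar C\|\le1-2c\epsilon$ for some $c>0$ and all small $\epsilon$. Split time into consecutive blocks whose stepsize sums tend to $\epsilon$.

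Since $\hat C_t$ is bounded, the product of the matrices $I+\gamma_t\hat C_t$ over a block is $I+\epsilon\bar C+O(\epsilon^2)+o(1)$. By Gronwall's inequality, the additive terms contribute $o(1)$ uniformly within a block. For small fixed $\epsilon$, the error at the end of each late block is thus at most $1-c\epsilon$ times the error at its start, plus $o(1)$. Inside a block it is at most a constant times the starting error, plus $o(1)$. Hence it tends to zero. □

### 4.2 Approaching the Least Bound When the Model Is Unknown

Theorem 3.3 requires $M$ to be large. If the transition probabilities are estimated along the way, every $M>M^*$ can be achieved.

**Proposition 4.2.** *Given targets and positive weights with $\sum_{k=1}^Kw_k<1-\beta$, there is a behavior policy that does not depend on $p$, always satisfies (7), and is admissible whenever (8) holds strictly in every component.*

*Proof.* At time $t$, estimate $p$ from the transition counts, adding one to each count. Compute $\tilde f$ from this estimate as in the proof of Theorem 3.1. Let $\hat\mu_t$ be the corresponding policy $\mu_0$ if $\tilde f>0$, and let $\hat\mu_t=\mu^o$ otherwise. At the $j$th visit to a state, use (6) with $(1-1/j)\hat\mu_t+\mu^o/j$ in place of $\mu_0$. The proof of Lemma 3.2(i) is unaffected, so (7) holds.

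At that visit, each action has probability at least $w_0\mu^o(u\mid s)/j$. By the conditional Borel–Cantelli lemma, every action is taken infinitely often at each state that is visited infinitely often. By irreducibility, all pairs then occur infinitely often, so the estimates converge to $p$ a.s.

If (8) is strict, it follows by continuity that $\hat\mu_t\to\mu_0$. The relations in the proof of Lemma 3.2(ii) then hold up to additive terms that tend to zero a.s. Such terms do not affect averages, so (1) holds. □

### 4.3 Longer Windows and All Targets

We may ask the behavior policy to imitate $\mu^o$ more closely. Call a covering policy *$N$-admissible* if every string of $N$ consecutive pairs has a.s. the same limiting frequency as under $\mu^o$. The next result identifies the role of amplifying cycles. They do not prevent boundedness for any fixed $N$, but they determine how the bound grows with $N$.

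**Proposition 4.3.** *The least bound on $\{W_t\}$ among $N$-admissible policies is*

$$M_N^*=\max_{x_1,\dots,x_N}\left\{\sum_{j=0}^{N-2}\beta^j\prod_{i=N-j}^N\rho^o(x_i)+\beta^{N-1}\frac{m_\mu(x_1)}{f^o(x_1)}\prod_{i=2}^N\rho^o(x_i)\right\},$$

*where the maximum is over the strings that can occur. Moreover, $(M_N^*)^{1/N}\to\max\{1,\chi\}$, where $\chi$ is the largest geometric mean of $\beta\rho^o$ over a cycle.*

*Proof.* Enlarge the state so that it includes the preceding $N-1$ pairs, starting from any feasible fictitious past. The enlarged MDP satisfies Assumption 2.1 and has the same traces. Admissibility in it is $N$-admissibility, so Theorem 3.1 applies.

The enlarged occupation measure is a sum over $j\ge0$. Its $j$th term is $\beta^j$ times the law of the last $N$ pairs, when a stationary trajectory of $\mu^o$ uses $\mu$ for its last $j+1$ actions. Divide by the stationary law of the string. The terms with $j\le N-2$ give the displayed sum, and those with $j\ge N-1$ add up to the last term.

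Every path splits into cycles and at most $|\mathcal X|$ other pairs, so $M^*_N\le cN\max\{1,\chi\}^N$. In the other direction, $M_N^*\ge H$, and repeating a maximizing cycle gives $M_N^*\ge c'\chi^N$ when $\chi>1$. □

**Remark 4.1.** One admissible policy can bound the traces of all stationary targets at once. Choose $\epsilon>0$ with $\beta'=(1+\epsilon)\beta<1$. Rounding probabilities up on a fine grid and normalizing gives finitely many policies $\mu_k$ such that each $\mu$ satisfies $\mu\le(1+\epsilon)\mu_k$ for some $k$. Apply Theorem 3.1 to these policies, with $\beta'$ in place of $\beta$ and a sufficiently small common weight $w$. By (3), every target then has $W_t\le(1+\epsilon)/w$. □

## 5 Discussion

The unbounded traces of off-policy LSTD(λ) are not forced by the projected equation or by the exploration frequencies. The unavoidable size of the traces is $M^*$, which grows only linearly with the horizon.

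The results require control over data collection, so they do not apply to a trajectory that has already been logged. The optimality statements concern the traces and the departure rate. We have not shown that these policies minimize the estimation error for particular costs and features. The rule (12) needs a counter for each state with outstanding debt, and the threshold on $M$ above which it is admissible depends on the MDP.

Two questions remain open. One is whether a counting rule of this kind can reach every $M>M^*$ without estimating the model. The other is to find the least second moment for a fixed $\beta$, for which Theorem 3.2 gives only the leading term as $\beta\uparrow1$.

## Appendix: A Numerical Example

Take the two-state example of [Yu10], and regard the next state as the action. Its data are $\beta=0.98$, so that $H=50$, and

$$Q_\mu=\begin{bmatrix}0.2&0.8\\0.5&0.5\end{bmatrix},\qquad P=\begin{bmatrix}0.45&0.55\\0.6&0.4\end{bmatrix}.$$

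Under the Markov behavior policy, the trace is almost surely unbounded and its variance tends to infinity.

Here $\xi=(12/23,\,11/23)$. To two decimals, $\xi R_\mu=(19.34,\,30.66)$ and

$$\left[\frac{m_\mu(s,u)}{f^o(s,u)}\right]=\begin{bmatrix}16.47&53.91\\53.43&80.14\end{bmatrix}.$$

Thus $M^*$ is about $80.14$. The optimal policy is (6) with $w_1=1/M^*$, $w_0=0.02-w_1$ and, to three decimals,

$$Q_0=\begin{bmatrix}0.665&0.335\\1&0\end{bmatrix}.$$

It makes each of the four transitions with the same long-run frequency as $P$, and it keeps $Y_t<80$ at all times. For comparison, the on-policy trace tends to $50$. Solving $\Lambda(\kappa)=1$ shows that the exponent in Theorem 3.3 is about $1.34$.
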